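# When perfect classification forbids fitting the training data: a sharp threshold for multi-category benign overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In high dimensions a linear classifier can collapse each class of training data to a point, and a negatively ridged classifier can do the same to test data. We ask whether one learned linear classifier can be correct on both. For a $K$-class spiked Gaussian model with clean labels and unknown orientation, we answer this question over all learning algorithms. Asymptotically perfect classification is possible throughout the model, but it is compatible with zero training error only on one side of an explicit threshold. On that side, a tuning-free quadratic program achieves both. On the other side, every asymptotically perfect linear rule misclassifies a positive fraction of its training data. For weak signals there is a second sharp threshold, at a ratio $1-1/K$ of spikes to observations, beyond which every linear rule that fits the training labels is no better than guessing. As this ratio approaches one, the training accuracy of every perfect linear rule falls to at most chance level.

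**Keywords** Data piling · Benign overfitting · Negative ridge · Multiclass classification · Phase transition

## 1 Introduction

Linear classifiers for high-dimensional data exhibit two kinds of *data piling*. In the first, the training observations of each class project to a single point, as they do on the maximal data piling (MDP) direction of Ahn and Marron (2010). In the second, independent test observations do so asymptotically. Chang et al. (2021) found the second kind in binary classification with a spiked covariance. Kim et al. (2024) extended it to $K$ classes, obtained asymptotically perfect classification from a negatively ridged subspace, and related their findings to benign overfitting.

However, the two kinds of piling occur on different subspaces. The subspace that interpolates is not the one shown to generalize. This leaves open whether overfitting is really benign in such models: can any algorithm produce a linear classifier that is correct on both the training data and the test data?

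One might expect so, since the labels are clean and the Bayes rule is linear. The following special case of our results shows otherwise. Take $n$ observations from two Gaussian classes in dimension $p=n^3$. Let the common covariance have $\lfloor0.6n\rfloor$ eigenvalues equal to $p$ and the rest equal to one. Let the means be $\pm\mu$, with $\mu$ in the trailing eigenspace and $\|\mu\|^2=n^{3/2}$, and let the orientation be unknown. With probability tending to one, the Bayes rule makes no training error. A negatively ridged rule has test error tending to zero. Yet **every** algorithm that returns a linear classifier with zero training error has test error at least $1/2-o_P(1)$.

### 1.1 Related work

**Benign overfitting.** Following Bartlett et al. (2020), benign overfitting in mixture models was established for maximum margin and minimum norm classifiers (Chatterji & Long, 2021; Wang et al., 2021). Tsigler et al. (2025) analyze ridge classifiers, including negatively ridged ones, when the number of spikes is small relative to $n$. These results concern particular estimators, and the failure of one interpolator says nothing about the others.

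**Data piling.** Kim et al. (2022) study second data piling under unequal covariances. For neural networks, Hui et al. (2022) observed that collapse of the training features need not extend to test features and can accompany worse generalization.

**The cost of fitting the training data.** Lower bounds for all interpolators in regression (Muthukumar et al., 2020; Ghosh & Belkin, 2023) are driven by noise in the responses. Burla and Livni (2026) construct a stochastic convex optimization problem on which empirical risk minimization must fail. Two works are closest to ours.

- Wald et al. (2023) prove that binary linear rules that interpolate with a positive margin can be forced to fail under a distribution shift. We borrow their plan of reducing to the span of the data by a random orientation and then using duality.
- Ranade and Sahai (2026) describe "benign misfitting" in a stylized regression model, where good predictors in the span of the data have large squared training error. The mechanism, which is also at work here, is that a training point responds strongly to its own noise.

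Our results concern misclassification under the training distribution. They need no margin or span restriction, and they give exact thresholds.

**Separability thresholds.** Our geometric lemma is related to the transitions of Cover (1965), Candès and Sur (2020) and Loureiro et al. (2021). Like the last authors, we treat several classes by approximate message passing.

### 1.2 Our contributions

Section 2 sets up the model and shows that second data piling is always attainable, whereas first data piling always rules out perfect classification. Section 3 contains the main results: the exact threshold for benign overfitting (Theorem 1), the threshold for beating chance while fitting the labels (Theorem 2), and the forced loss of training accuracy (Theorem 3). Section 4 gives a classifier that attains the first threshold, and Section 5 evaluates the formulas in special cases. All proofs are in Appendix A.

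## 2 Preliminaries

### 2.1 Data models

Fix $K\ge2$ and put $q=K-1$. The labels $y_1,\dots,y_n$ take each value in $\{1,\dots,K\}$ exactly $n/K$ times. The columns $X_i\sim N_p(\mu_{y_i},\Sigma)$ of the data matrix $X$ are independent, with $\Sigma$ positive definite and $\sum_k\mu_k=0$. All parameters other than $K$ may depend on $n$, and limits are taken as $n\to\infty$.

Let $v_1,\dots,v_K\in\mathbb R^q$ be the vertices of a regular simplex, with $v_k'v_l=K1\{k=l\}-1$. Let $V$ be the $n\times q$ matrix with rows $v_{y_i}'$, so that $V'V=nI$. There is a unique $p\times q$ matrix $M$ with $\mu_k=Mv_k$ for all $k$.

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma$. Write $\Sigma=U_1\Lambda_1U_1'+U_2\Lambda_2U_2'$, where $\Lambda_1$ holds the first $m$ of them. Put
$$B=\Lambda_1^{-1/2}U_1'M,\qquad N=U_2'M,\qquad T=\sum_{j>m}\lambda_j .$$

**Assumption 1** (Equidistant means) For some $\Delta=\Delta_n>0$ and $b\in[0,\infty)$, we have $N'N/\Delta\to I$ and $B'B\to b^2I$.

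**Assumption 2** (Many spikes) We have $m/n\to\gamma\in(0,1)$, $\lambda_m/\Delta\to\infty$, $\lambda_{m+1}/\Delta\to0$ and $\sum_{j>m}\lambda_j^2=o(n\Delta^2)$.

**Assumption 3** (Overparametrization) We have $s_n:=n\Delta/T\to s\in[0,\infty)$.

Thus $b$ measures the signal inside the leading eigenspace, and $s$ compares the signal outside it with the accumulated noise. For $K=2$, Assumption 1 only requires $\|B\|$ to converge and $N\ne0$. In the fixed-$n$ model of Kim et al. (2024), the quantities $m/n$, $\|B\|$ and $n\Delta/T$ stay bounded. We keep them bounded and let $n$ grow, which makes the transitions sharp.

### 2.2 Linear learning rules

A linear classifier is a map $f(x)=W'x+w_0\in\mathbb R^q$ that predicts the class maximizing $v_k'f(x)$. Every rule that maximizes $K$ affine scores has this form. A point of class $k$ is classified correctly when $f(x)$ lies in the interior of the cone
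$$\mathcal C_k=\{z\in\mathbb R^q:(v_k-v_l)'z\ge0\text{ for all }l\}.$$
We write $\widehat{\rm err}$ for the fraction of misclassified training points. We write ${\rm err}$ for the error probability, given the training data and the classifier, on an independent observation $Y$ whose class $\pi(Y)$ is uniform.

**Definition 1** A *learning rule* is any measurable, possibly randomized, map from the training data to a linear classifier. It may depend on $n$, $\mu_1,\dots,\mu_K$ and $\Sigma$. However, the training and test data are presented to it after a common rotation $O$, which is Haar distributed and hidden.

A rule therefore knows the model up to its orientation. Our lower bounds hold on average over $O$, and hence for the worst orientation. The rules we construct are orthogonally equivariant, so their guarantees hold for every orientation.

### 2.3 First and second data piling

**Definition 2** A rule yields *first data piling* if $f(X_i)$ depends only on $y_i$. It yields *second data piling* if $f(Y)/r_n-v_{\pi(Y)}\to0$ in probability for some constants $r_n>0$.

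The second notion adapts that of Kim et al. (2024), and it implies ${\rm err}\to0$ in probability. Let $S_W$ be the within-class scatter matrix and $\bar X$ the overall sample mean.

**Proposition 1** *Suppose that Assumptions 1–3 hold. There are negative constants $\alpha_n=-T+o(n\Delta)$ such that $f(x)=W'(x-\bar X)$, with $W=\alpha_n(S_W+\alpha_nI)^{-1}XV$, yields second data piling.*

**Proposition 2** *Suppose that Assumptions 1–3 hold. There is $\epsilon>0$ such that every learning rule yielding first data piling satisfies $\mathbb P({\rm err}\le\epsilon)\to0$.*

So perfect classification is always possible, and it always requires giving up first data piling. Zero training error is a much weaker demand than piling, since each training score may lie anywhere in its cone.

## 3 Limits of benign overfitting for multi-category classification

### 3.1 The sharp threshold

For independent standard normal variables $\xi_1,\dots,\xi_K$, define the continuous and strictly increasing distribution function
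$$\Gamma_K(t)=\mathbb P\Big\{\xi_2-\xi_1-\sum_{l=3}^K(\xi_l-\xi_2)_+\le\sqrt K\,t\Big\}.\tag{1}$$
Let $\Pi_k$ be the Euclidean projection onto $\mathcal C_k$, and let $g\sim N(0,I_q)$. Set
$$t=\Gamma_K^{-1}(\gamma),\qquad\beta_+=q^{-1}\mathbb E\,v_1'\Pi_1(g+tv_1),\qquad\beta_-=\beta_+-t .$$
Both $\beta_+$ and $\beta_-$ are positive (Appendix A.3). The critical signal strength is
$$s_*=\sqrt{\Big(1+\frac{b^2}{\gamma}\Big)\frac{\beta_+}{\beta_-}}-1.\tag{2}$$

**Theorem 1** *Suppose that Assumptions 1–3 hold.*

*(i) If $s>s_*$, some learning rule has $\widehat{\rm err}=0$ almost surely and yields second data piling.*

*(ii) If $s<s_*$, there is $\epsilon>0$ such that every learning rule satisfies*
$$\mathbb P\big(\widehat{\rm err}\le\epsilon\text{ and }{\rm err}\le\epsilon\big)\to0 .$$

We have $s_*\to\infty$ as $\gamma\to1$, and also as $b\to\infty$. Hence no finite $s$ guarantees benign overfitting. Moreover, increasing the signal inside the leading eigenspace can make it impossible, even though this lowers the Bayes error.

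The obstruction arises as follows. Without knowledge of the orientation, only the part $XA$ of $W$ in the span of the data is useful. To generalize, the columns of $A$ must cancel the $m$ leading principal component scores. The score of $X_i$ then differs from that of a test point of its class by about $TA_i$, where $A_i$ is the $i$th row of $A$. When $s<s_*$, every matrix that performs the cancellation pushes a positive fraction of the training scores out of their cones.

### 3.2 Three phases under weak signals

Now let $b=s=0$. Since $s_*$ then has the sign of $t$, Theorem 1 places the threshold at $\gamma_K:=\Gamma_K(0)$. A second transition determines whether a rule that fits the labels can be of any use.

**Theorem 2** *Suppose that Assumptions 1–3 hold with $b=s=0$.*

*(i) If $\gamma>1-1/K$, there is $\epsilon>0$ such that, for every learning rule and every $\zeta>0$,*
$$\mathbb P\big(\widehat{\rm err}\le\epsilon\text{ and }{\rm err}\le1-1/K-\zeta\big)\to0 .$$

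*(ii) If $\gamma<1-1/K$, there are a learning rule and $\zeta>0$ such that $\mathbb P(\widehat{\rm err}=0\text{ and }{\rm err}\le1-1/K-\zeta)\to1$.*

At $t=0$, the event in (1) fails whenever $\xi_2$ is the largest of the $\xi_l$. For $K\ge3$ it also fails on a further set of positive probability. Thus $\gamma_K\le1-1/K$, with equality only for $K=2$. Borrowing the terms of Mallinar et al. (2022), we obtain the following phases.

| Spikes per observation | Best test error with zero training error | Best test error overall |
|---|---|---|
| $\gamma<\gamma_K$ | tends to zero (benign) | tends to zero |
| $\gamma_K<\gamma<1-1/K$ | strictly between zero and chance (tempered) | tends to zero |
| $1-1/K<\gamma<1$ | no better than chance (catastrophic) | tends to zero |

The middle phase exists only with three or more classes. The next theorem shows how much training accuracy can be lost in the last phase.

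**Theorem 3** *Suppose that Assumptions 1–3 hold with $b=s=0$. There is $C_K$, depending only on $K$, such that for every learning rule and every $\zeta>0$,*
$$\mathbb P\Big({\rm err}\le\frac1K-\zeta\ \text{ and }\ 1-\widehat{\rm err}\ge\frac1K+C_K\sqrt{1-\gamma}\Big)\to0 .$$

For $\gamma$ near one, perfect rules exist by Proposition 1, but each of them does hardly better than guessing on its own training data.

## 4 A classifier that attains the threshold

Let $J$ be the orthogonal projection of $\mathbb R^n$ onto the *class-constant* vectors, those whose $i$th entry depends only on $y_i$. Put $P_0=I-\mathbf 1\mathbf 1'/n$ and $S_D=P_0X'XP_0$, and let $\hat T$ be the smallest nonzero eigenvalue of $S_D$.

Any $n\times q$ matrix $F$ with $\mathbf 1'F=0$ is the matrix of training scores of $x\mapsto A'X'(x-\bar X)$, where $A=S_D^\dagger F$. The choice $F=V$ gives the MDP subspace. We instead choose $F$ so that the negatively ridged scores $(S_D-\hat TI)A$, which imitate test scores, pile as tightly as possible:
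$$\hat F\in\operatorname*{argmin}_F\big\|(I-J)(I-\hat TS_D^\dagger)F\big\|_{\rm F}^2\quad\text{subject to}\quad JF=V,\quad F_i-\frac{v_{y_i}}n\in\mathcal C_{y_i}\ \text{ for all }i.\tag{3}$$
If there are several minimizers, we take the one of least norm. The classifier is
$$\hat f(x)=\hat F'S_D^\dagger X'(x-\bar X).\tag{4}$$
Problem (3) is a convex quadratic program, and $V$ is always feasible. It uses none of $m$, $T$, $\Delta$, $b$ or $s$.

**Theorem 4** *Suppose that Assumptions 1–3 hold. The rule (4) has zero training error almost surely. If $s>s_*$, it yields second data piling.*

## 5 Numerical examples

For $K=2$, $\Gamma_2$ is the standard normal distribution function $\Phi$, with density $\phi$. Benign overfitting is possible when
$$\frac{(1+s)^2}{1+b^2/\gamma}>\frac{\phi(t)+t\gamma}{\phi(t)-t(1-\gamma)},\qquad t=\Phi^{-1}(\gamma),$$
and impossible when the inequality is reversed. For example, $b=0$ and $\gamma=\Phi(1)\approx0.84$ give $s_*\approx2.61$. We also have $\gamma_2=1/2$, and the example in Sect. 1 is Theorem 2(i) with $\gamma=0.6$.

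For $K=3$, we have $1-\gamma_3=\mathbb P(\xi_2>\xi_1,\ 2\xi_2>\xi_1+\xi_3)=5/12$. The tempered phase is therefore $7/12<\gamma<2/3$.

## 6 Conclusion

Second data piling can require misclassifying the training data, and (2) locates exactly where this happens. The obstruction applies to every algorithm with a linear output, although the labels are clean.

Linearity and the unknown orientation are essential. A nonlinear classifier can memorize the training points separately, and a rule that knows the orientation can return the Bayes classifier. We have not treated the boundary cases, non-Gaussian data, unbalanced classes or general configurations of means. The exact value of the best test error in the tempered phase also remains open.

## Appendix A Technical details and proofs

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. For a matrix $A$ with $n$ rows, $\|A\|_n=n^{-1/2}\|A\|$, while $\|A\|_1$ and $\|A\|_\infty$ are the sum and the maximum of its row norms. Statements about vectors are applied to matrices column by column. "Whp" means with probability tending to one, and $O(\cdot)$ and $o(\cdot)$ bounds on random quantities hold whp. Constants $c,C>0$ may change from line to line.

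We use two facts about the cones:
$$v_k\in\operatorname{int}\mathcal C_k,\qquad v_k'z=\max_lv_l'z\ge c\|z\|\quad\text{for }z\in\mathcal C_k.\tag{A1}$$
The inequality holds because the $v_l$ span $\mathbb R^q$ and sum to zero.

We also use the following bound (Davidson & Szarek, 2001). For an $a\times d$ standard Gaussian matrix with $d\le a$, each of the events $\sigma_{\min}<\sqrt a-\sqrt d-x$ and $\sigma_{\max}>\sqrt a+\sqrt d+x$ has probability at most $e^{-x^2/2}$.

### A.1 Asymptotic properties of the Gram matrix

There are independent standard Gaussian matrices $Z$ and $Z_2$ such that
$$H:=X'U_1\Lambda_1^{-1/2}=Z+VB',\qquad X'U_2=Z_2\Lambda_2^{1/2}+VN'.$$
Put $J_0=VV'/n=J-\mathbf 1\mathbf 1'/n$. For $a\in\mathbb R^n$, put $\theta(a)=\Lambda_1H'a=\Lambda_1^{1/2}U_1'Xa$.

**Lemma 1** *Suppose that Assumptions 1–3 hold. There are positive constants $\epsilon_n\to0$ such that whp, for all $a\in\mathbb R^n$:*

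*(i) $X'X=H\Lambda_1H'+T(I+s_nJ_0)+E$, with $\|E\|_{\rm op}\le\epsilon_nn\Delta$;*

*(ii) $\|M'Xa-B'\theta(a)-\Delta V'a\|\le\epsilon_nn\Delta\|a\|_n$;*

*(iii) $\|\theta(a)\|\le\|\Sigma^{1/2}Xa\|\le\|\theta(a)\|+\epsilon_nn\Delta\|a\|_n$;*

*(iv) $\|H'a\|\le\epsilon_n\|\theta(a)\|/\Delta$.*

*Proof* Bernstein's inequality and a $1/4$-net of the unit sphere in $\mathbb R^n$ give
$$\|Z_2\Lambda_2Z_2'-TI\|_{\rm op}\le C\big(\sqrt n\|\Lambda_2\|+n\lambda_{m+1}\big)=o(n\Delta).$$
The same bound for $\Lambda_2^2$ gives $\|Z_2\Lambda_2\|_{\rm op}\le C(\|\Lambda_2\|+\sqrt n\lambda_{m+1})=o(\sqrt n\Delta)$. Also $\mathbb E\|Z_2\Lambda_2^{1/2}N\|^2\le n\lambda_{m+1}\|N\|^2=o(n\Delta^2)$.

Expanding $X'U_2U_2'X$ now gives (i). Parts (ii) and (iii) follow from $\|V'a\|\le n\|a\|_n$ and
$$M'Xa=B'\theta(a)+N'NV'a+N'\Lambda_2^{1/2}Z_2'a,\qquad\Lambda_2^{1/2}U_2'Xa=\Lambda_2Z_2'a+\Lambda_2^{1/2}NV'a .$$
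Part (iv) holds because $\Delta/\lambda_m\to0$. □

Lemma 1 gives a criterion for second data piling. Suppose that a matrix $A$ computed from the training data has $\mathbf 1'A=0$, $\|A\|_n=O(1)$ and $\|\theta(A)\|=o(n\Delta)$. Then
$$(n\Delta)^{-1}A'X'(Y-\bar X)-n^{-1}A'Vv_{\pi(Y)}\to0\quad\text{in probability}.\tag{A2}$$
Indeed, (ii) gives the conditional mean of $A'X'Y$ and (iii) bounds its variance. By (i), $\bar X'XA=n^{-1}\mathbf 1'(H\theta(A)+EA)=o(n\Delta)$.

The next lemma is a form of Kashin's (1977) theorem. It concerns only $Z$, the labels and a bounded $B$, so it also applies with $H=Z$.

**Lemma 2** *If $m/n\to\gamma\in(0,1)$, then whp:*

*(i) $c\|\theta\|\le\|(I-J)H\theta\|_n\le\|H\theta\|_n\le C\|\theta\|$ for all $\theta\in\mathbb R^m$;*

*(ii) $\|a\|_n\le Cn^{-1}(\|a+h\|_1+\|H'a\|)$ for all $a\in\mathbb R^n$ and all class-constant $h$;*

*(iii) for every $x\in\mathbb R^m$ there is $e$ with $Je=0$, $H'e=x$ and $\|e\|_\infty\le C\|x\|/n$.*

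*Proof* Part (i) follows from the singular value bound, since $(I-J)H=(I-J)Z$.

For (ii), multiplying $H$ on the right by $m-q$ orthonormal columns orthogonal to those of $B$ reduces the claim to $H=Z$. Fix a small $\delta>0$. For each set $S$ of $\lceil\delta n\rceil$ indices, we have $\|Z'x\|\ge\sqrt m\|x\|/2$ on $\mathbb R^S+\operatorname{range}(J)$, except with probability $e^{-m/32}$. For small $\delta$, a union bound covers all such $S$.

Let $S$ index the entries of $a+h$ that are largest in absolute value, and let $e$ be $a+h$ with those entries set to zero. Then $\|e\|\le\|a+h\|_1/\sqrt{\delta n}$ and $a-e\in\mathbb R^S+\operatorname{range}(J)$. Hence
$$\|a\|\le\|e\|+2m^{-1/2}\big(\|Z'a\|+\|Z\|_{\rm op}\|e\|\big),$$
which proves (ii).

For (iii), the range of $Z$ is distributed as the kernel of an $(n-m)\times n$ standard Gaussian matrix. Applying (ii) to that matrix, together with (i), gives $\min_h\|Z\theta+h\|_1\ge cn\|\theta\|$ for all $\theta$, where $h$ ranges over class-constant vectors. By duality, the left side is the support function of the convex set $\{Z'e:Je=0,\ \|e\|_\infty\le1\}$. This set therefore contains the ball of radius $cn$. Finally, $H'e=Z'e$ when $Je=0$. □

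### A.2 Reduction of an arbitrary learning rule

From now on we undo the hidden rotation, replacing a learned weight vector $w(OX)$ by $O'w(OX)$. Given $X$, the law of this vector is invariant under all orthogonal maps that fix the columns of $X$.

**Lemma 3** *Suppose that Assumptions 1–3 hold. Write a learned vector as $w=Xa+w_\perp$ with $X'w_\perp=0$, and put $\sigma=\|\Sigma^{1/2}w\|$. Then whp*
$$\|\theta(a)\|\le2\sigma,\qquad\|M'w\|\le(2b+o(1))\sigma+2n\Delta\|a\|_n .$$

*Proof* Let $P_\perp$ be the projection onto $\ker X'$. If $X'u=0$, then $H\Lambda_1^{1/2}U_1'u=-X'U_2U_2'u$. Lemma 1(i) gives $\|X'U_2\|^2_{\rm op}\le CT$, so Lemma 2(i) gives $\|\Lambda_1^{1/2}U_1'P_\perp\|_{\rm op}^2\le CT/n$. Since $\lambda_{m+1}=o(\Delta)$ and $\Delta=O(T/n)$, it follows that
$$\|P_\perp\Sigma P_\perp\|_{\rm op}\le\frac{CT}n,\qquad\|P_\perp M\|^2\le\frac{CT}n,\qquad\operatorname{tr}(P_\perp\Sigma)\ge\sum_{j>n}\lambda_j\ge\frac T2 .$$

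By invariance, we may write $w_\perp$ as a nonnegative multiple of a vector $z$ that is $N(0,P_\perp)$ given $(X,a)$. Chebyshev's inequality gives $\|\Sigma^{1/2}z\|^2\ge T/4$ whp. The conditional second moments of $M'z$ and $z'\Sigma Xa$ are at most $CT/n$ and $C(T/n)\|\Sigma^{1/2}Xa\|^2$, respectively. Consequently
$$\|M'w_\perp\|=o(1)\|\Sigma^{1/2}w_\perp\|,\qquad\sigma^2=(1+o(1))\big(\|\Sigma^{1/2}Xa\|^2+\|\Sigma^{1/2}w_\perp\|^2\big).$$
Parts (ii) and (iii) of Lemma 1 finish the proof. □

Let $\mathbb P_k$ denote probability over a test point of class $k$, with the classifier held fixed. Call an affine function $\ell$ *$\zeta$-informative* if $\mathbb P_j(\ell>0)-\mathbb P_k(\ell>0)\ge\zeta$ for some $j,k$. The *contrasts* of a classifier are the functions $f_{kl}=(v_k-v_l)'f$.

**Lemma 4** *Suppose that Assumptions 1–3 hold.*

*(i) There is $C_0$ such that, for each $\kappa>0$, there is $\epsilon>0$ with the following property. For any learning rule, let $F$ have rows $f(X_i)'/T$. Whp, ${\rm err}\le\epsilon$ implies that some $A\ne0$ and $h\in\mathbb R^q$ satisfy*
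$$\|h\|\le C_0\|A\|_n,\quad\|H'A\|\le\kappa n\|A\|_n,\quad\|F-(I+sJ_0)A-\mathbf 1h'\|_n\le\kappa\|A\|_n.\tag{A3}$$

*(ii) Let $b=s=0$ and $\zeta>0$. Let $\ell$ be a learned affine function, and put $u=(\ell(X_i))_{i\le n}$. Whp, if $\ell$ is $\zeta$-informative, then $u\ne0$ and $\|Z'u\|=o(n)\|u\|_n$.*

*Proof* (i) Write $W=XA+W_\perp$ with $X'W_\perp=0$. Consider a contrast $f_{kl}(x)=w'x+\tau$, so that $a=A(v_k-v_l)$ in Lemma 3. Put $z=\Phi^{-1}(1-K\epsilon)$, which is large when $\epsilon$ is small.

If ${\rm err}\le\epsilon$, then $\sigma>0$, $\mu_k'w+\tau\ge z\sigma$ and $\mu_l'w+\tau\le-z\sigma$. Thus $z\sigma+|\tau|\le\sqrt q\|M'w\|$. For large $z$, Lemma 3 gives
$$z\sigma/2+|\tau|\le2\sqrt q\,n\Delta\|a\|_n .$$
The vectors $v_k-v_l$ span $\mathbb R^q$. Hence $A\ne0$, $\|\theta(A)\|\le Cn\Delta\|A\|_n/z$ and $\|w_0\|\le Cn\Delta\|A\|_n$. Take $h=w_0/T$. Since $F=X'XA/T+\mathbf 1h'$, Lemma 1(i), Lemma 1(iv) and Lemma 2(i) give (A3) once $z$ is large enough.

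(ii) Write $\ell(x)=w'x+\tau$. If $\ell$ is $\zeta$-informative, then $\sigma>0$, and two of the numbers $\Phi((\mu_j'w+\tau)/\sigma)$ differ by at least $\zeta$. Their arguments differ by at least $\zeta$. The larger argument is at least $\Phi^{-1}(\zeta)$, and the smaller is at most $-\Phi^{-1}(\zeta)$. Therefore $\sigma+|\tau|\le C_\zeta\|M'w\|$.

Since $b=0$, Lemma 3 gives $a\ne0$ and $\|\theta(a)\|+|\tau|\le C_\zeta n\Delta\|a\|_n$. Since $s=0$, Lemmas 1 and 2(i) give $\|u/T-a\|_n=o(1)\|a\|_n$ and $\|H'a\|=o(n)\|a\|_n$. The claim follows because $B\to0$ and $\|Z\|_{\rm op}=O(\sqrt n)$. □

### A.3 The geometric transition

The following lemma again concerns only the matrix $H=Z+VB'$.

**Lemma 5** *Let $m/n\to\gamma\in(0,1)$, $B'B\to b^2I$ and $s\ge0$.*

*(i) If $s>s_*$, there are $c,C>0$ such that whp some $A$ satisfies $H'A=0$, $JA=V$, $\|A\|_n\le C$ and $A_i+(s-c)v_{y_i}\in\mathcal C_{y_i}$ for all $i$.*

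*(ii) If $s<s_*$, then for every $C_0$ there is $\kappa>0$ with the following property. Whp, no triple $(A,h,F)$ with $A\neq0$ satisfies (A3) and has $F_i\in\mathcal C_{y_i}$ for all but at most $\kappa n$ indices.*

We use state evolution for approximate message passing with matrix-valued iterates (Javanmard & Montanari, 2013; Gerbelot & Berthier, 2023, Theorem 1 and Sect. 3.3), in the following special case.

**State evolution.** Let $\eta_1,\dots,\eta_K:\mathbb R^q\to\mathbb R^q$ be Lipschitz. Let $\Xi$ be a deterministic $m\times q$ matrix with $\Xi'\Xi/m\to\Omega$. Let $y$ be a uniform label. Independently of $y$, let $g_0,g_1,\dots$ be centered and jointly Gaussian, with $g_0\sim N(0,I_q)$ independent of the rest and
$$\mathbb Eg_{i+1}g_{j+1}'=\Omega+\gamma^{-1}\mathbb E\,\eta_y(g_i)\eta_y(g_j)'.$$
Start from $R^{-1}=0$ and a standard Gaussian $n\times q$ matrix $G^0$ independent of $Z$. Iterate
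$$A^j_i=\eta_{y_i}(G^j_i),\quad R^j=\Xi-\frac{Z'A^j}{\sqrt m}+\frac1\gamma R^{j-1}\mathbb E[\nabla\eta_y(g_j)]',\quad G^{j+1}=\frac{ZR^j}{\sqrt m}+A^j.\tag{A4}$$
Then, for fixed iteration numbers and in probability, $(R^i)'R^j/m\to\mathbb Eg_{i+1}g_{j+1}'$ and $\Xi'R^j/m\to\Omega$. Moreover,
$$n^{-1}\sum_i\chi_{y_i}(G_i^j,G_i^{j+1})\to\mathbb E\chi_y(g_j,g_{j+1})$$
for all functions satisfying $|\chi_k(x)-\chi_k(z)|\le C(1+\|x\|+\|z\|)\|x-z\|$.

*Proof of Lemma 5* One run of (A4) will supply both the solution in (i) and a dual certificate for (ii).

*Step 1: the projection.* The coordinates $x_l=v_l'x/\sqrt K$ identify $\mathbb R^q$ isometrically with the hyperplane $\sum_lx_l=0$. In these coordinates, $\Pi_1$ replaces $x_1$ by $\varrho$ and each other $x_l$ by $\min(x_l,\varrho)$, where
$$\varrho-x_1=\sum_{l\ge2}(x_l-\varrho)_+ .$$
Its Jacobian is almost everywhere an orthogonal projection of rank $\#\{l\ge2:x_l<\varrho\}$. Also, $x_2<\varrho$ if and only if $x_2-x_1<\sum_{l\ge3}(x_l-x_2)_+$. Up to a common shift, $g+tv_1$ has coordinates $\xi_1+\sqrt Kt,\xi_2,\dots,\xi_K$. Writing $\Pi=\Pi_1(g+tv_1)$, we conclude that
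$$\mathbb E\operatorname{tr}\nabla\Pi=\mathbb E\|\nabla\Pi\|^2=q\Gamma_K(t)=q\gamma.\tag{A5}$$

The vector $\Pi-g-tv_1$ is orthogonal to $\Pi$ and lies in the dual cone $\mathcal C_1^*=\{d:d'z\ge0\text{ for all }z\in\mathcal C_1\}$. By symmetry, $\mathbb E\Pi=\beta_+v_1$ and $\mathbb E(\Pi-g-tv_1)=\beta_-v_1$. Each of these two random vectors is nonzero with positive probability, so (A1) gives $\beta_\pm>0$. Gaussian integration by parts gives
$$\mathbb E\|\Pi\|^2=\mathbb E\,\Pi'(g+tv_1)=q(\gamma+t\beta_+).$$

*Step 2: the iteration.* Put $\omega=\beta_+/(1+s_*)$, so that $\omega^2(1+b^2/\gamma)=\beta_+\beta_-$. Choose
$$\eta_k(x)=\Pi_k(x+tv_k)-s_*\omega v_k,\qquad\Xi=-n\omega B/\sqrt m .$$
Then $\Omega=(\omega b/\gamma)^2I$ and $\mathbb E\eta_k(g)=\omega v_k$. Also
$$q^{-1}\mathbb E\|\eta_k(g)\|^2=\gamma-\beta_+\beta_-+\omega^2=\gamma-\omega^2b^2/\gamma .$$

Permutations of the classes act orthogonally on $\mathbb R^q$, and a matrix commuting with all of them is scalar. By induction, all covariances $\mathbb Eg_ig_j'$ are scalar and every $g_j$ is $N(0,I_q)$. By (A5), $\mathbb E\nabla\eta_y(g_j)=\gamma I$. Hence
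$$R^j-R^{j-1}=-m^{-1/2}(Z'A^j+n\omega B).\tag{A6}$$

As in Bayati and Montanari (2012), we now compare successive iterates. Write $\mathbb Eg_jg_{j+1}'=r_jI$. Then $r_0=0$ and $r_{j+1}=\psi(r_j)$, where
$$\psi(r)=(\omega b/\gamma)^2+(q\gamma)^{-1}\mathbb E\,\eta_1(g)'\eta_1\big(rg+\sqrt{1-r^2}\,\tilde g\big)$$
and $\tilde g$ is an independent copy of $g$. The Hermite expansion makes $\psi$ a power series with nonnegative coefficients. It satisfies $\psi(0)>0$ and $\psi(1)=1$, and (A5) gives $\psi'(1)=1$. Therefore $\psi$ is strictly convex and $\psi(r)>r$ on $[0,1)$. It follows that $r_j\uparrow1$.

*Step 3: approximate solutions.* Given $\delta\in(0,1)$, fix a large $j$ and set
$$P_i=\Pi_{y_i}(G^j_i+tv_{y_i}),\qquad D=P-G^j-tV,\qquad\Theta=-R^j/\sqrt m .$$
Then $P_i\in\mathcal C_{y_i}$, $D_i\in\mathcal C^*_{y_i}$ and $A^j=P-s_*\omega V$. State evolution gives $\|P\|_n+\|D\|_n+\|\Theta\|\le C$, with $C$ independent of $j$, and
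$$\|JA^j-\omega V\|_\infty+\|JD-\beta_-V\|_\infty=o(1).\tag{A7}$$

Both $\|G^{j+1}-G^j\|_n^2$ and $\|R^j-R^{j-1}\|^2/m$ tend to $2q(1-r_j)$. By (A7), $H'A^j=Z'A^j+n\omega B+o(n)$. Furthermore, $Z\Theta=A^j-G^{j+1}$ and $B'\Theta=\Xi'R^j/(n\omega)\to(\omega b^2/\gamma)I$. Finally,
$$t-s_*\omega+\omega b^2/\gamma=\omega(1+b^2/\gamma)-\beta_-=s_*\beta_- .$$
Combining these facts with (A6), for large enough $j$ we have whp
$$\|H'A^j\|\le\delta n,\qquad\|H\Theta-D-s_*\beta_-V\|_n\le\delta.\tag{A8}$$
The constants below do not depend on $\delta$.

*Step 4: part (i).* Replace the class means $JA^j$ of $A^j$ by $\omega V$. Then use Lemma 2(iii) to cancel the image of the resulting matrix under $H'$ exactly. By (A7) and (A8), these two changes move each row by at most $C\delta$.

Dividing by $\omega$ gives a matrix $A$ with $H'A=0$, $JA=V$, $\|A\|_n\le C$ and
$$\|A+s_*V-P/\omega\|_\infty\le C\delta .$$
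Take $c=(s-s_*)/2$. For small $\delta$, the ball of radius $C\delta$ about $cv_k$ lies in $\mathcal C_k$. This proves (i).

*Step 5: part (ii).* Apply state evolution to $(\|D_i\|^2-L)_+$ for a large constant $L$. This gives $\kappa\in(0,\delta^2)$ such that, whp, $n^{-1}\sum_{i\in S}\|D_i\|^2\le\delta^2$ for all $S$ with $|S|\le\kappa n$.

Put $\nu=(s_*-s)\beta_-/(1+s)>0$ and $\tilde D=D+\nu V$. By (A7) and (A8),
$$\|(I+sJ_0)\tilde D-H\Theta\|_n\le2\delta,\qquad\|\mathbf 1'\tilde D\|=o(n).$$
Suppose that a triple as in (ii) exists. By (A3),
$$n^{-1}\operatorname{tr}(\tilde D'F)\le n^{-1}\operatorname{tr}(\Theta'H'A)+C\delta\|A\|_n\le C\delta\|A\|_n .$$

On the other hand, (A1) gives $\tilde D_i'F_i\ge c\nu\|F_i\|$ whenever $F_i\in\mathcal C_{y_i}$. Bounding the remaining rows by the Cauchy–Schwarz inequality gives
$$n^{-1}\operatorname{tr}(\tilde D'F)\ge c\nu n^{-1}\|F\|_1-C\delta\|F\|_n .$$
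Since $\|F\|_n\le C\|A\|_n$, we obtain $n^{-1}\|F\|_1\le C\delta\|A\|_n$.

The matrix $sJ_0A+\mathbf 1h'$ is class-constant. Lemma 2(ii) and (A3) therefore give $\|A\|_n\le C\delta\|A\|_n$. For small $\delta$ this contradicts $A\ne0$. □

### A.4 Proofs of main results

**Proof of Proposition 1** Take $\alpha_n=-T+2\epsilon_nn\Delta$, which is negative for large $n$. By Lemma 1(i),
$$X'X+\alpha_nI=H\Lambda_1H'+n\Delta J_0+E_1,\qquad\epsilon_nn\Delta I\preceq E_1\preceq3\epsilon_nn\Delta I .$$
In particular, $S_W+\alpha_nI$ is invertible, where $S_W=X(I-J)X'$.

Let $A$ minimize $\operatorname{tr}A'(X'X+\alpha_nI)A$ subject to $JA=V$. Then $(I-J)(X'X+\alpha_nI)A=0$. It follows that $(S_W+\alpha_nI)XA=\alpha_nXV$, so $W=XA$.

Lemma 2(iii) provides $A_0$ with $JA_0=V$, $H'A_0=0$ and $\|A_0\|_n\le C$. The $J_0$ term of the objective is the same for $A$ and $A_0$, so $\|A\|_n^2\le3\|A_0\|_n^2$. The first-order condition reads $(I-J)H\theta(A)=-(I-J)E_1A$, so Lemma 2(i) gives $\|\theta(A)\|=o(n\Delta)$. Now apply (A2), using $A'V=nI$. □

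**Proof of Proposition 2** If $F$ is class-constant, then (A3) and Lemma 2(ii) give $\|A\|_n\le C\kappa\|A\|_n$. This is impossible when $A\ne0$ and $\kappa$ is small. Lemma 4(i) then supplies $\epsilon$. □

**Proof of Theorem 4** Every feasible $F$ has $\operatorname{tr}(V'F)=nq$, so (A1) gives $\|F\|_1\le Cn$. The feasible set is thus compact, and a minimizer exists. Almost surely $S_D$ is invertible on $\mathbf 1^\perp$. Hence $\hat f(X_i)=\hat F_i\in\operatorname{int}\mathcal C_{y_i}$, and the training error is zero.

For $a\perp\mathbf 1$, Lemma 1(i) gives
$$S_Da=P_0H\theta(a)+T(I+s_nJ_0)a+P_0Ea.\tag{A9}$$
Since $m<n-K$ for large $n$, some $a\ne0$ has $Ja=0$ and $H'a=0$. The variational formula for $\hat T$ then gives $|\hat T-T|\le\epsilon_nn\Delta$.

Let $s>s_*$ and take $A$ from Lemma 5(i). Then $F^\circ=(A+s_nV)/(1+s_n)$ is feasible for large $n$. Put $A^\circ=A/\{(1+s_n)T\}$. By (A9), $S_DA^\circ=F^\circ+P_0EA^\circ$, and hence
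$$(I-J)(I-\hat TS_D^\dagger)F^\circ=(I-J)\{(T-\hat T)I+\hat TS_D^\dagger P_0E\}A^\circ .$$
Since $\|\hat TS_D^\dagger\|_{\rm op}=1$, this matrix has $\|\cdot\|_n$-norm at most $C\epsilon_ns_n$. By optimality, the same bound holds with $\hat F$ in place of $F^\circ$.

Put $\hat A=S_D^\dagger\hat F$ and $L=T\|\hat A\|_n$. Apply $I-J$ to $(S_D-\hat TI)\hat A$, and use (A9) and Lemma 2(i). This gives the first of the following bounds, and (A9) then gives the second:
$$\|\theta(\hat A)\|\le C\epsilon_ns_n(1+L),\qquad\|\hat F-T(I+s_nJ_0)\hat A\|_n\le C\epsilon_ns_n(1+L).\tag{A10}$$
By Lemma 1(iv), $T\|H'\hat A\|/n=o(1)(1+L)$. Apply Lemma 2(ii) to $T\hat A$, with class-constant term $Ts_nJ_0\hat A$. Since $\|\hat F\|_1\le Cn$, this gives $L\le C+o(1)(1+L)$, so $L=O(1)$.

Finally, $V'\hat F=nI$ and (A10) give $(1+s_n)TV'\hat A/n=I+o(1)$. Applying (A2) to $(1+s_n)T\hat A$ proves second data piling with $r_n=s_n/(1+s_n)$. □

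**Proof of Theorem 1** Part (i) is Theorem 4. For (ii), take $C_0$ from Lemma 4(i), then $\kappa$ from Lemma 5(ii), and then $\epsilon\le\kappa$ from Lemma 4(i). If both errors were at most $\epsilon$, Lemma 4(i) would whp produce a triple that Lemma 5(ii) excludes. □

**Proof of Theorem 2** We first describe a reduction to two classes. Suppose that $\gamma>1-2/K$, and let $S$ index the observations in two given classes. Write $Z_S$ and $Z_{S^c}$ for the corresponding row blocks of $Z$. Let $Q$ be an orthonormal basis of $\ker Z_{S^c}$, chosen as a function of that kernel. Then $\tilde Z=Z_SQ$ is standard Gaussian, and its ratio of columns to rows tends to
$$\gamma'=1-K(1-\gamma)/2\in(0,1).$$
Lemma 5 applies to $\tilde Z$ with two classes and $b=s=0$. Its threshold $\gamma'=1/2$ corresponds to $\gamma=1-1/K$. Whp, we also have $\|Z_{S^c}'x\|\ge c\sqrt n\|x\|$ for all $x$.

(i) Fix $\zeta>0$, and suppose that $f_{kl}$ is $\zeta$-informative. Let $u$ be its vector of training values, and let $S$ index classes $k$ and $l$. By Lemma 4(ii), $u\ne0$ and $\|Z'u\|=o(n)\|u\|_n$.

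Since $Z_{S^c}'u_{S^c}=Z'u-Z_S'u_S$, we get $\|u\|\le C\|u_S\|$. Thus $u_S\ne0$ and
$$\|\tilde Z'u_S\|=\|Q'Z'u\|=o(\sqrt n)\|u_S\| .$$
If $\widehat{\rm err}\le\epsilon$, at most $\epsilon n$ entries of $u_S$ have the wrong sign. For small $\epsilon$, independent of $\zeta$, this contradicts Lemma 5(ii) with $A=F=u_S$ and $h=0$.

So whp, $\widehat{\rm err}\le\epsilon$ implies that no contrast is $\zeta$-informative. Couple test points $Y_j$ from the $K$ classes by giving them the same noise. For each contrast, the events $\{f_{kl}(Y_j)>0\}$, $j\le K$, are nested. Hence
$$\mathbb P_k(f\in\operatorname{int}\mathcal C_k)\le\mathbb P_1(f\in\operatorname{int}\mathcal C_k)+q\zeta .$$
Averaging over $k$ gives $1-{\rm err}\le1/K+q\zeta$. Since $\zeta$ is arbitrary, (i) follows.

(ii) Theorem 4 covers $K=2$, so let $K\ge3$. We will separate classes 1 and 2 well and interpolate the rest. Let $S$ index these two classes, and put $d_i=1\{y_i=1\}-1\{y_i=2\}$. We claim that whp some $a$ satisfies
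$$H'a=0,\qquad Ja=d,\qquad\|a\|_n\le C,\qquad d_ia_i\ge c\ \text{ for }i\in S.\tag{A11}$$

To construct it, append independent Gaussian columns to $Z$, if necessary, to bring the limiting ratio into $(1-2/K,1-1/K)$. Apply the reduction to the enlarged matrix. Lemma 5(i) gives $a_S$ with $\tilde Z'a_S=0$, class means $\pm1$, norm $O(\sqrt n)$ and $d_ia_i\ge c$. Choose $a_S$ as a function of $\tilde Z$.

There is then a unique $a_{S^c}$ with $Z_{S^c}'a_{S^c}=-Z_S'a_S$, and its norm is $O(\sqrt n)$. Multiplying $Z_{S^c}$ on the left by an orthogonal matrix preserves its law and $Q$, and rotates $a_{S^c}$. So $a_{S^c}$ is spherically distributed, and its class means are $o(1)$. Subtract these means and discard the appended columns. Since $B\to0$, we now have $\|H'a\|=o(n)$. A correction from Lemma 2(iii) gives (A11).

Minimize the objective in (3) over vectors $u$ with $Ju=d$, $\|u\|_n\le C$ and $d_iu_i\ge c$ on $S$. After adjusting the constants, $(a+s_nd)/(1+s_n)$ is feasible. Let $\hat u$ be the minimizer of least norm, and put $\ell(x)=\hat u'S_D^\dagger X'(x-\bar X)$. Then $\ell$ has the correct signs on $S$.

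The proof of Theorem 4 applies with target $d$ in place of $V$, and $L=O(1)$ now follows from the norm constraint. Since $V'd/n=(v_1-v_2)/K$, it shows that $\ell(Y)/s_n$ tends in probability to $1$ in class 1 and to $-1$ in class 2.

For $k\ge3$, let $\mathbf 1_k$ be the indicator vector of class $k$. Put $a_k=(X'X)^{-1}\mathbf 1_k$ and $\ell_k(x)=a_k'X'x-1/2$. Consider the following two-stage rule. On $\mathcal R=\{\max_k\ell_k<0\}$, predict class 1 or 2 according to the sign of $\ell$. Elsewhere, predict $\operatorname{argmax}_k\ell_k$. This rule has no training error.

The functions $\ell_k$ and $\ell_k-\ell_l$ are class-constant on the training data. By Lemmas 4(ii) and 2(ii), for each $\zeta>0$, whp none of them is $\zeta$-informative. The coupling in (i) therefore shows that the test accuracy is $\{1+\mathbb P_1(\mathcal R)\}/K+o(1)$.

Lemma 1(i) gives $\|a_k\|_n\le2/T$. Since $(I-J)X'Xa_k=0$, Lemma 2(i) gives $\|\theta(a_k)\|\le C$. By Lemma 1, in each class the Gaussian vector $(\ell_k(Y))_{k\ge3}$ has bounded covariance and coordinate means $-1/2+o(1)$. Hence $\mathbb P_1(\mathcal R)\ge c$.

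Finally, consider the linear classifier with scores $(\delta\ell,-\delta\ell,\ell_3,\dots,\ell_K)$. For fixed $n$, both of its errors converge almost surely to those of the two-stage rule as $\delta\downarrow0$. A sufficiently small deterministic $\delta_n$ proves (ii). □

**Proof of Theorem 3** If ${\rm err}\le1/K-\zeta$, the error probabilities of any two classes sum to at most $1-K\zeta$. Every contrast is then $K\zeta$-informative. By Lemma 4(ii), its vector $u_{kl}$ of training values is nonzero and satisfies $\|Z'u_{kl}\|=o(n)\|u_{kl}\|_n$.

The subspace $\ker Z'$ is uniformly distributed. We may therefore realize it as the range of an $n\times(n-m)$ standard Gaussian matrix $Z_*$, with rows $z_i'$. Let $Z_*\varphi_{kl}$ be the projection of $u_{kl}$ onto this subspace, so that $\varphi_{lk}=-\varphi_{kl}$. The singular value bounds give $\varphi_{kl}\ne0$ and
$$\|u_{kl}-Z_*\varphi_{kl}\|_n=o(1)\|\varphi_{kl}\| .$$

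Put $\delta=\sqrt{1-\gamma}$. With $o(n)$ exceptions, a correctly classified training point $i$ of class $k$ has
$$z_i\in\mathcal A_k:=\{z:z'\varphi_{kl}>-\delta\|\varphi_{kl}\|\text{ for all }l\ne k\}.$$

Intersections of $q$ half-spaces in $\mathbb R^{n-m}$ have VC dimension at most $C_K(n-m)$. For a class of sets with VC dimension $d$ and $n/K$ independent observations, the expected uniform deviation of empirical from true probabilities is at most $C\sqrt{Kd/n}$ (Vershynin, 2018, Theorem 8.3.23). Together with the bounded differences inequality, this shows that whp the fraction of class $k$ lying in $\mathcal A_k$ exceeds the Gaussian measure of $\mathcal A_k$ by at most $C_K\delta$.

Replacing $\delta$ by zero in the definition of $\mathcal A_k$ lowers its Gaussian measure by at most $q\delta$, and makes the $K$ sets disjoint. Averaging over $k$ gives $1-\widehat{\rm err}\le1/K+(q+C_K)\delta+o(1)$. Enlarging $C_K$ completes the proof. □
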